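# COMPACT REDUCTION OF METRIC REGULARITY FOR LINEAR OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local metric regularity is known to be separably reducible. We ask whether compact sets can replace separable ones for a bounded linear surjection $T:X\to Y$ between separable real Banach spaces. We prove that $T$ is metrically regular as a mapping of some compact convex set with dense affine hull onto its image if and only if every operator from $\ker T$ into a $C(\Omega)$-space extends to $X$. If $\ker T$ is superreflexive, the same condition is equivalent to the existence of a cofinal family of compact rectangles on which $T$ is regular. In both results the optimal rates are identified. An example shows that the second equivalence fails for general kernels.

## 1. Introduction

This note brings together three notions:

- reduction of metric regularity to small subsets;
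- Lipschitz right inverses;
- extension of operators with values in spaces of continuous functions.

We begin with a few words about each.

(a) Ioffe [10] showed that metric regularity of a closed-graph mapping between Banach spaces can be tested on separable subspaces. Fabian, Ioffe and Revalski [6] went much further. For a set-valued mapping $F$ with closed graph from a complete metric space into a metric space, they found a rich, and in particular cofinal, family of separable rectangles $L\times M$ such that the restriction $F_{LM}$ has the same rate of regularity as $F$ at every point of its graph. A general scheme for such results is given in [7]. The rectangles are built by adding countably many points infinitely often, and nothing keeps them compact. This raises the question studied here: *can the rectangles be chosen compact?*

(b) For nonlinear mappings there is a simple topological obstruction (Example 1). For a linear surjection $T$ there is none, because $T$ has a continuous right inverse [1]. This inverse can be made pointwise Lipschitz on a dense set [13]. On the other hand, Godefroy and Kalton [8] proved that a surjection onto a separable space that has a Lipschitz right inverse also has a bounded linear one. Their argument works on any compact convex set with dense affine hull; see [4]. Compact reduction asks for something in between, namely Lipschitz right inverses whose *values are compact sets*.

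(c) A closed subspace $Z$ of $X$ has the *extension property* in $X$ if every bounded operator from $Z$ into a space $C(\Omega)$, with $\Omega$ compact Hausdorff, extends to a bounded operator from $X$ into $C(\Omega)$. This is much weaker than being complemented. For instance, every subspace of $\ell_p$, $1<p<\infty$, has the property [15].

We show that (c) governs the question in (a). Let $T:X\to Y$ be a bounded linear surjection of separable Banach spaces. Call a convex set *generating* if its affine hull is dense; such compact sets were used in [9] to study Lipschitz retractions. The main results are the following.

- $T$ is regular on some generating compact convex set if and only if $\ker T$ has the extension property in $X$. Regularity near a single point of such a set already implies the extension property (Theorem 11).
- If $\ker T$ is superreflexive, the extension property holds if and only if the compact rectangles on which $T$ is regular are cofinal among all compact sets (Theorem 12).
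- For general kernels the extension property does not imply cofinality (Theorem 15).

Theorems 11 and 12 also give the optimal rates. In contrast with [6], these can be strictly larger than the rate of $T$. Every surjection defined on $\ell_p$, $1<p<\infty$, turns out to admit compact reduction, while some surjections between superreflexive spaces do not. We do not characterize cofinal compact reduction for kernels that are not superreflexive.

Two tools are borrowed: the averaging argument of [8] and Zippin's description of the extension property by weak\* continuous selections [14]. The use of uniform convexity, and of dyadic trees in the counterexample, was suggested by Cepedello Boiso's work [3] on approximation by differences of convex functions. To our knowledge, the connection between metric regularity and the extension property is new.

Throughout, $X$ and $Y\ne\{0\}$ are separable real Banach spaces unless stated otherwise, $T:X\to Y$ is a bounded linear surjection, and $Z=\ker T$. Compact sets are nonempty and compact in the norm. The closed unit ball of $X$ is $B_X$.

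## 2. Metric regularity on compact sets

A mapping $F:X\rightrightarrows Y$ is *regular* near $(\bar x,\bar y)\in\operatorname{Graph}F$ if, for some $K$,
$$d(x,F^{-1}(y))\le K\,d(y,F(x))$$
for all $(x,y)$ close to $(\bar x,\bar y)$. The infimum of such $K$ is the *rate* $\operatorname{reg}F(\bar x|\bar y)$. For $T$ the rate is finite and does not depend on the point; we denote it by $\operatorname{reg}T$.

As in [6], $F_{LM}:L\rightrightarrows M$ is the mapping with graph $\operatorname{Graph}F\cap(L\times M)$. We say that $T$ is *compactly reducible* if every compact subset of $X\times Y$ lies in a compact rectangle $L\times M$ such that $T_{LM}$ is regular near every point of its graph.

A compact set $L\subset X$ is *$K$-regular* if
$$d\big(x,L\cap T^{-1}(y)\big)\le K\|Tx-y\|\qquad\text{for all }x\in L,\ y\in T(L).\tag{1}$$
Equivalently, $y\mapsto L\cap T^{-1}(y)$ is $K$-Lipschitz on $M=T(L)$ in the Hausdorff metric. In this case all rates of $T_{LM}$ are at most $K$. Conversely, suppose that $M$ is convex and all rates of $T_{LM}$ are less than $K$. By compactness, (1) holds whenever $\|Tx-y\|$ is below a fixed threshold, and subdividing segments gives (1) in general.

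The first example explains why we consider linear operators.

**Example 1.** Let $\gamma(\theta)\in L_2(\mathbb R)$ be the translate by $\theta$ of a fixed Lipschitz function of norm one supported in $[0,1]$. Let $F:L_2(\mathbb R)\rightrightarrows\mathbb R^2=\mathbb C$ have the closed graph
$$\{(r\gamma(\theta),re^{i\theta}):r\ge0,\ \theta\in\mathbb R\}.$$
Since $\gamma$ is Lipschitz, $F$ is regular near $(0,0)$. Suppose that $L\ni0$ is closed, $M$ is a neighborhood of $0$, and $F_{LM}$ is regular near $(0,0)$. For small $r>0$ the set $\{\theta:r\gamma(\theta)\in L\}$ is nonempty and closed. It is also open, by regularity and because $\|\gamma(\theta)-\gamma(\theta')\|=\sqrt2$ for $|\theta-\theta'|\ge1$. So it is all of $\mathbb R$, and $L$ is not compact.

For linear operators, any estimate slightly weaker than a linear one can be achieved.

**Proposition 2.** *Let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $t/\psi(t)\to0$ as $t\to0$. Let $A\subset X$ be compact and $M=T(A)$. There is a compact convex set $L\supset A$ such that*
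$$d(x,L\cap T^{-1}(y))\le(\operatorname{diam}L)\,\psi(\|Tx-y\|)$$
*whenever $x\in L$ and $Tx,y$ are distinct points of $M$.*

*Proof.* The set $W=\{v/\psi(\|v\|):0\ne v\in M-M\}$ is relatively compact. Using a continuous right inverse of $T$, choose a compact convex $L\supset A$ with $T(L)\supset M+W$. Put $\theta=\psi(\|Tx-y\|)$; we may assume $\theta\le1$. Take $u\in L$ with $Tu=Tx+(y-Tx)/\theta$. Then $(1-\theta)x+\theta u\in L\cap T^{-1}(y)$. □

For a finite-dimensional subspace $E\subset Z$, let $T_E:X/E\to Y$ be the operator induced by $T$ and let $\pi:X\to X/E$ be the quotient map.

**Proposition 3.** *Let $L'\subset X/E$ be a compact set that is $K$-regular for $T_E$, and let $r>\max_{u\in L'}\|u\|$. Put $L=\pi^{-1}(L')\cap rB_X$ and $M=T_E(L')$. Then $L$ is compact, $T(L)=M$, and $\operatorname{reg}T_{LM}(\bar x|T\bar x)\le K$ for all $\bar x\in L$ with $\|\bar x\|<r$.*

*Proof.* The first two assertions hold because $\dim E<\infty$. Given $x\in L$ and $y\in M$, choose $u\in L'$ with $T_Eu=y$ and $\|u-\pi x\|\le K\|Tx-y\|$. Lift $u$ to $x'$ with $\|x'-x\|=\|u-\pi x\|$. If $(x,y)$ is close to $(\bar x,T\bar x)$, then $\|x'\|<r$, so $x'\in L$. □

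## 3. Support functions

Let $H(X)$ be the Banach space of positively homogeneous functions on $X^*$ that are weak\* continuous on $B_{X^*}$, with the supremum norm over $B_{X^*}$. It contains $X$ isometrically, and it contains the support function $\sigma_C$ of every compact set $C\subset X$. For compact convex sets, $\|\sigma_C-\sigma_D\|$ is the Hausdorff distance, so their support functions form a closed convex cone.

The differences of support functions of finite sets form a vector lattice, and this lattice interpolates any element of $H(X)$ at any two points. By the lattice form of the Stone–Weierstrass theorem, it is dense in $H(X)$.

For $y\in Y$ put
$$P_y=\{f\in H(X):f(x^*+T^*y^*)=f(x^*)+\langle y^*,y\rangle\ \text{ for all }x^*\in X^*,\ y^*\in Y^*\},$$
$$\mathcal K_y=\{\sigma_C:C\subset T^{-1}(y)\text{ compact and convex}\}.$$
The set $\{(y,f):f\in P_y\}$ is a closed linear subspace of $Y\times H(X)$, and $\mathcal K_y$ is the closed set of all support functions in $P_y$. If $Tx=y$, then $P_y=x+P_0$ and $\mathcal K_y=x+\mathcal K_0$.

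We have $T^*Y^*=Z^\perp$, and restriction $B_{X^*}\to B_{Z^*}$ is a weak\* quotient map. Hence $P_0$ can be identified isometrically with $H(Z)$. In particular, $\mathcal K_0-\mathcal K_0$ is dense in $P_0$.

A *section* over $M\subset Y$ is a mapping $f:M\to H(X)$ with $f(y)\in P_y$ for all $y$. It is *convex-valued* if $f(y)\in\mathcal K_y$ for all $y$. We shall use the following observation.

(∗) *Let $y\mapsto\sigma_{G(y)}$ be a convex-valued $K$-Lipschitz section over a compact set $M$. Then $L=\bigcup_{y\in M}G(y)$ is compact and $K$-regular, and $T(L)=M$. After adding a fixed element of $\mathcal K_0$ to the section, we may assume that $L$ contains a prescribed compact set $A\subset T^{-1}(M)$.*

For the last assertion, add the support function of the compact set $(A-L)\cap Z$.

A *linear section* is a section over $Y$ that is a bounded linear operator. Define
$$\kappa(T)=\inf\{\|S\|:S\text{ is a linear section}\},\qquad \kappa_e(T)=\inf\{\kappa(T_E):E\subset Z,\ \dim E<\infty\},$$
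with $\inf\emptyset=\infty$.

The formula $\langle r(x^*),y\rangle=(Sy)(x^*)$ gives a dual description. Namely, $\kappa(T)$ is the infimum of all $K$ for which there is a positively homogeneous mapping $r:X^*\to Y^*$, weak\* continuous on bounded sets, such that
$$r(x^*+T^*y^*)=r(x^*)+y^*,\qquad\|r(x^*)\|\le K\|x^*\|.$$
Taking $x^*=0$ in the first relation gives $\|y^*\|\le K\|T^*y^*\|$. Since $\operatorname{reg}T_E=\operatorname{reg}T$, it follows that
$$\operatorname{reg}T\le\kappa_e(T)\le\kappa(T).$$

The next statement is a homogeneous form of Zippin's criterion [14].

**Proposition 4.** *The following are equivalent: $Z$ has the extension property in $X$; $\kappa(T)<\infty$; $\kappa_e(T)<\infty$.*

*Proof.* If $S$ is a linear section, then $Ux=x-STx$ defines an operator $U:X\to P_0=H(Z)$ that is the identity on $Z$. An operator $A:Z\to C(\Omega)$ then extends by the formula $(\tilde Ax)(\omega)=(Ux)(A^*\delta_\omega)$.

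Conversely, $H(Z)$ is a separable $G$-space, that is, a subspace of a space of continuous functions defined by relations of the form $f(s)=\lambda f(t)$. By Benyamini's theorem [2], such a space is isomorphic to some $C(\Omega)$. So the extension property gives an extension $U:X\to H(Z)$ of the inclusion of $Z$. The operator $x\mapsto x-Ux$ vanishes on $Z$ and induces a linear section.

Finally, let $S$ be a linear section for $T_E$ and let $\Pi$ be a projection of $X$ onto $E$. Identify $(X/E)^*$ with $E^\perp$. Since $\Pi^*T^*=0$, the formula
$$(S'y)(x^*)=(Sy)(x^*-\Pi^*x^*)\tag{2}$$
defines a linear section for $T$. □

Regularity near one point says nothing about the distant parts of the fibers $L\cap T^{-1}(y)$. A penalty term removes those parts.

**Proposition 5.** *Let $L\subset X$ be compact, let $M\subset Y$ be compact and convex, and suppose that $\operatorname{reg}T_{LM}(\bar x|T\bar x)<K$ at some point of the graph. Then there are a convex-valued section $f$ over $M$ and a nonnegative $q\in\mathcal K_0$ such that*
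$$|f(y)(x^*)-f(y')(x^*)|\le\big(K\|x^*\|+q(x^*)\big)\|y-y'\|\qquad(y,y'\in M,\ x^*\in X^*).\tag{3}$$

*Proof.* After a translation, $\bar x=0$. Put $G(y)=L\cap T^{-1}(y)$. Choose $\rho>0$ such that $d(x,G(y))\le K\|Tx-y\|$ whenever $x\in L$, $Tx\in M$, $y\in M$ and $\|x\|,\|y\|\le\rho$. Choose $\lambda\in(0,1]$ such that $\|y\|\le\min\{\rho,\rho/(2K)\}$ on $\lambda M\subset M$. For each $y\in\lambda M$ there is $a_y\in G(y)$ with $\|a_y\|\le\rho/2$.

Let $C=(L-L)\cap Z$, so that $\sigma_C\ge0$. Define functions on $X^*$ by
$$k_x=x+2\Big(1-\frac{\|x\|}{\rho}\Big)\sigma_C,\qquad g(y)=\max_{x\in G(y)}k_x\quad(y\in\lambda M).$$
If $x\in G(y)$ and $\|x\|\ge\rho$, then $k_x\le x\le a_y+\sigma_C\le k_{a_y}$. So the maximum may be restricted to $\|x\|\le\rho$. Hence $g(y)$ is the support function of the compact set
$$\bigcup\big\{x+2(1-\|x\|/\rho)C:\ x\in G(y),\ \|x\|\le\rho\big\}\subset T^{-1}(y).$$

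For such an $x$ and any $y'\in\lambda M$, there is $x'\in G(y')$ with $\|x-x'\|\le K\|y-y'\|$. Then
$$k_x(x^*)\le k_{x'}(x^*)+K\|y-y'\|\big(\|x^*\|+2\sigma_C(x^*)/\rho\big).$$
Thus $g$ satisfies (3) on $\lambda M$ with $q=2K\sigma_C/\rho$. Put $f(y)=g(\lambda y)/\lambda$. □

The following is the argument of Godefroy and Kalton [8], applied to sections.

**Proposition 6.** *Let $(e_n)$ be a finite or infinite linearly independent sequence with dense span in $Y$ and $\sum\|e_n\|<\infty$. Let $f$ be a $K$-Lipschitz section over $Q=\{\sum t_ne_n:0\le t_n\le1\}$. Then there is a linear section $S$ with $\|S\|\le K$ such that each $Se_n$ is a difference of two elements of $\overline{\operatorname{conv}}\,f(Q)$.*

*Consequently, if there is a $K$-Lipschitz section over a generating compact convex set, then $\kappa(T)\le K$.*

*Proof.* Using the product of Lebesgue measures on $[0,1]$, put
$$Se_n=\int\Big[f\Big(e_n+\sum_{j\ne n}t_je_j\Big)-f\Big(\sum_{j\ne n}t_je_j\Big)\Big]dt\ \in P_{e_n}.$$
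Fix $x^*\in B_{X^*}$ and let $\phi(t)=f(\sum t_je_j)(x^*)$. Apply Rademacher's theorem in the variables $t_1,\dots,t_N$, and then Fubini's theorem. This gives
$$\sum_{n\le N}a_n(Se_n)(x^*)=\int\sum_{n\le N}a_n\frac{\partial\phi}{\partial t_n}\,dt,$$
and the integrand has absolute value at most $K\|\sum_{n\le N}a_ne_n\|$ almost everywhere. So $S$ extends to a linear section of norm at most $K$.

A generating compact convex set contains a translate $y_0+Q$ of such a cube. For the last assertion, apply the above to $f(y_0+\cdot)-f(y_0)$. □

## 4. Convexification of sections

We now pass in the opposite direction, from linear sections to convex-valued ones. If we are free to choose the base set, a perturbation argument suffices.

**Proposition 7.** *If $K>\kappa(T)$, there is a generating compact convex set $L\subset X$ that is $K$-regular.*

*Proof.* Take a linear section $S$ with $\|S\|<K$, and a biorthogonal system $(e_n,e_n^*)$ such that $(e_n)$ has dense span in $Y$. Choose $x_n\in T^{-1}(e_n)$ and $a_n,b_n\in\mathcal K_0$ such that the elements $d_n=x_n+a_n-b_n-Se_n\in P_0$ satisfy $\sum\|e_n^*\|\|d_n\|<K-\|S\|$. Then $S'=S+\sum e_n^*(\cdot)d_n$ is a linear section of norm less than $K$, and $S'e_n=x_n+a_n-b_n$.

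Choose $c_n>0$ with $\sum c_n(\|x_n\|+\|a_n\|+\|b_n\|)<\infty$, and let $M=\{\sum t_ne_n:|t_n|\le c_n\}$. For $y=\sum t_ne_n\in M$,
$$S'y+\sum c_n(a_n+b_n)=\sum\big(t_nx_n+(c_n+t_n)a_n+(c_n-t_n)b_n\big)\in\mathcal K_y.$$
This is a convex-valued $K$-Lipschitz section over $M$. It is affine, so the set $L$ given by (∗) is convex. Adding the support function of a generating compact convex subset of $Z$ makes $L$ generating. □

When the base set is prescribed, we shall make the values convex by successive approximation. The difficulty is to keep the Lipschitz constants bounded, and here uniform convexity enters.

**Lemma 8.** *Let $(W,|\cdot|)$ be uniformly convex and let $\varepsilon>0$. There is $\theta>0$ with the following property. If $u_1,\dots,u_k$ are nonzero vectors in a quotient of $W$, $u=\sum u_i$, and $\sum|u_i|\le(1+\theta)|u|$, then*
$$\sum|u_i-t_iu|\le\varepsilon|u|,\qquad\text{where }t_i=|u_i|\Big/\sum_j|u_j|.$$

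*Proof.* Quotients inherit the modulus of convexity. So there is $\beta>0$ such that unit vectors $u,v$ in any quotient with $|v-u|\ge\varepsilon/2$ satisfy $|v+u|\le2-\beta$.

Assume $|u|=1$. Put $s=\sum|u_i|$ and $v_i=u_i/|u_i|$, and let $\phi$ be a norming functional of $u$. Then $\sum t_i(1-\phi(v_i))=1-1/s\le\theta$. Hence the indices with $|v_i-u|\ge\varepsilon/2$ have total weight at most $\theta/\beta$. Therefore
$$\sum|u_i-t_iu|=\sum t_i|sv_i-u|\le\theta+\varepsilon/2+2\theta/\beta,$$
which is at most $\varepsilon$ for small $\theta$. □

**Lemma 9.** *Let $Z$ be superreflexive and $0<\varepsilon\le1$. There is a constant $\Lambda=\Lambda(\varepsilon)$ with the following property. Let $f$ be a $K$-Lipschitz section over a compact set $M$ with $d(f(y),\mathcal K_y)<\delta$ for all $y\in M$. Then for every $\delta'>0$ there is a $(1+\varepsilon)K$-Lipschitz section $g$ over $M$ such that*
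$$d(g(y),\mathcal K_y)<\delta'\quad\text{and}\quad\|g(y)-f(y)\|\le\Lambda\delta\qquad(y\in M).$$

It is essential that $\Lambda$ does not depend on $\delta'$.

*Proof.* By Enflo's theorem [5], $Z$ has a norm $|\cdot|$ whose dual norm is uniformly convex, with $\|z\|\le|z|\le c\|z\|$. Take $\theta$ from Lemma 8 for this dual norm and the number $\varepsilon/(2c)$. Put
$$\eta=2c\delta\,\frac{2+\theta}{\theta},\qquad\tau=\min\{\delta,\delta'/2\},$$
so that $(\eta+2c\delta)/(\eta-2c\delta)=1+\theta$.

Let $s$ be a continuous right inverse of $T$. The set of functions $f(y)-s(y)$, $y\in M$, is compact in $P_0$. Functions depending only on the restriction of $x^*$ to a finite-dimensional subspace of $Z$ are dense in $P_0$, and support functions of finite sets are dense in $\mathcal K_0$. So there is one finite-dimensional subspace $E\subset Z$ such that for every $y\in M$ we can find

- $h\in P_0$, depending only on $x^*|_E$, with $\|f(y)-s(y)-h\|<\tau$;
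- the support function $\sigma$ of a finite subset of $E$, with $\|f(y)-s(y)-\sigma\|<\delta$.

Denote also by $|\cdot|$ the norm on $E^*$ dual to $(E,|\cdot|)$, and let $p(x^*)$ be this norm of $x^*|_E$. Then $p\in\mathcal K_0$ and $p(x^*)\le\|x^*\|$. Every $u\in E^*$ extends to a functional on $X$ of norm at most $c|u|$.

For $\phi\in H(X)$ define
$$(R\phi)(x^*)=\inf\sum_i(\phi+\eta p)\big(t_ix^*+p(x^*)w_i\big).\tag{4}$$
The infimum is over all finite families of numbers $t_i>0$ and functionals $w_i\in X^*$ with
$$\sum t_i=1,\qquad\sum w_i=0,\qquad\sum\|w_i\|\le\varepsilon.$$
The norms of the arguments in (4) add up to at most $(1+\varepsilon)\|x^*\|$. So $R\phi$ is finite and positively homogeneous, and
$$|R\phi(x^*)-R\phi'(x^*)|\le(1+\varepsilon)\|\phi-\phi'\|\,\|x^*\|.\tag{5}$$

We check that $R\phi\in H(X)$. If $\phi$ is a difference of support functions of finite sets, then $\phi+\eta p$ is 1-Lipschitz with respect to some seminorm $q\in H(X)$. It follows that
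$$|R\phi(a)-R\phi(b)|\le q(a-b)+\varepsilon\|q\|\,p(a-b),$$
so $R\phi\in H(X)$. The general case follows from (5) by density.

Since $p$ vanishes on $T^*Y^*$, the mapping $R$ takes each $P_y$ into itself. Also $R(\phi+x)=R\phi+x$ for $x\in X$. Consequently $g=R\circ f$ is a $(1+\varepsilon)K$-Lipschitz section.

Fix $y$ and the corresponding $h$ and $\sigma$, regarded as functions on $E^*$. Since $\|h-\sigma\|\le2\delta$, we have $|h(u)-\sigma(u)|\le2c\delta|u|$ on $E^*$. Put
$$\hat h(u)=\inf\Big\{\sum\big(h(u_i)+\eta|u_i|\big):\sum u_i=u\Big\}.$$
This function is sublinear, and
$$\sigma(u)\le\hat h(u)\le\sigma(u)+(\eta+2c\delta)|u|.\tag{6}$$
So it is the support function of a compact convex subset of $E$.

We claim that $Rh(x^*)=\hat h(u)$, where $u=x^*|_E$. The inequality $\ge$ is clear, and both sides vanish if $u=0$. Let $u\ne0$. In computing $\hat h(u)$ it suffices to consider decompositions into nonzero vectors that do at least as well as the trivial decomposition. For these,
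$$\sigma(u)+(\eta-2c\delta)\sum|u_i|\le\sum\big(h(u_i)+\eta|u_i|\big)\le\sigma(u)+(\eta+2c\delta)|u|.$$
Thus $\sum|u_i|\le(1+\theta)|u|$, and Lemma 8 gives $\sum|u_i-t_iu|\le\varepsilon|u|/(2c)$.

Extend the functionals $(u_i-t_iu)/|u|$ to $w_i'\in X^*$ with $\sum\|w_i'\|\le\varepsilon/2$. Put $w_i=w_i'-t_i\sum_jw_j'$. The family $(t_i,w_i)$ is admissible in (4). Since $\sum_jw_j'$ vanishes on $E$, the restriction of $t_ix^*+p(x^*)w_i$ to $E$ is $u_i$. This proves the claim.

Hence $Rh\in\mathcal K_0$. By (5),
$$\|g(y)-s(y)-Rh\|=\|R(f(y)-s(y))-Rh\|<2\tau\le\delta',$$
which is the first required estimate. By (6), $\|g(y)-f(y)\|\le2\tau+(\eta+2c\delta)+\delta$. So we can take $\Lambda=3+2c+2c(2+\theta)/\theta$. □

**Proposition 10.** *Let $Z$ be superreflexive and $K>\kappa(T)$. Then there is a convex-valued $K$-Lipschitz section over every compact set $M\subset Y$.*

*Proof.* Take a linear section $S$ with $\|S\|<K$, and numbers $\varepsilon_n\in(0,1]$ with $\|S\|\prod_{n\ge0}(1+\varepsilon_n)\le K$. Let $f_0=S|_M$ and $\delta_0>\sup_{y\in M}d(f_0(y),\mathcal K_y)$. For $n\ge1$ put $\delta_n=2^{-n}/\Lambda(\varepsilon_n)$.

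Obtain $f_{n+1}$ from $f_n$ by Lemma 9, with $\varepsilon=\varepsilon_n$, $\delta=\delta_n$ and $\delta'=\delta_{n+1}$. All the $f_n$ are $K$-Lipschitz, and $\|f_{n+1}(y)-f_n(y)\|\le2^{-n}$ for $n\ge1$. The limit is $K$-Lipschitz, and its value at $y$ lies in the closed set $\mathcal K_y$ because $\delta_n\to0$. □

## 5. Main results

**Theorem 11.** *Let $T:X\to Y$ be a bounded linear surjection of separable Banach spaces. The following are equivalent:*

*(i) $\ker T$ has the extension property in $X$;*

*(ii) some generating compact convex set $L\subset X$ is $K$-regular for some $K$;*

*(iii) there are a compact set $L\subset X$ and a generating compact convex set $M\subset Y$ such that $T_{LM}$ is regular near at least one point of its graph.*

*The infimum of the constants $K$ in (ii) is $\kappa(T)$. The infimum of the rates in (iii) is $\kappa_e(T)$.*

*Proof.* By Propositions 4 and 7, (i) implies (ii) with any $K>\kappa(T)$. If (ii) holds, then $M=T(L)$ is generating, which gives (iii). Moreover, $y\mapsto\sigma_{L\cap T^{-1}(y)}$ is a $K$-Lipschitz section over $M$, so $\kappa(T)\le K$ by Proposition 6.

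Suppose that (iii) holds with rate less than $K$, and take $f$ and $q=\sigma_C$ from Proposition 5. Given $\varepsilon>0$, choose a finite-dimensional $E\subset Z$ with $C\subset E+\varepsilon B_X$. Then $q(x^*)\le\varepsilon\|x^*\|$ on $E^\perp$. By (3), the restrictions $f(y)|_{E^\perp}$ form a $(K+\varepsilon)$-Lipschitz section for $T_E$ over $M$. Proposition 6 gives $\kappa(T_E)\le K+\varepsilon$. Hence $\kappa_e(T)\le K$, and (i) follows from Proposition 4.

Finally, if $K>\kappa_e(T)$, choose $E$ with $\kappa(T_E)<K$. Proposition 7 for $T_E$, followed by Proposition 3, gives (iii) with rate at most $K$. □

**Theorem 12.** *Let $T:X\to Y$ be a bounded linear surjection of separable Banach spaces with superreflexive kernel. Then $T$ is compactly reducible if and only if $\ker T$ has the extension property in $X$. In that case, for all compact sets $M\subset Y$ and $A\subset T^{-1}(M)$:*

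*(a) if $K>\kappa(T)$, there is a $K$-regular compact set $L\supset A$ with $T(L)=M$;*

*(b) if $K>\kappa_e(T)$, there is a compact set $L\supset A$ with $T(L)=M$ and $\operatorname{reg}T_{LM}(x|Tx)\le K$ for all $x\in A$.*

*If $M$ is convex and generating, neither threshold can be lowered.*

*Proof.* Statement (a) follows from Proposition 10 and (∗). For (b), choose $E$ with $\kappa(T_E)<K$. The kernel $Z/E$ of $T_E$ is superreflexive, so (a) applies to $T_E$, $M$ and $\pi(A)$. Now use Proposition 3 with $r$ so large that $\|x\|<r$ on $A$. The thresholds are sharp by Proposition 6 and Theorem 11.

Any compact subset of $X\times Y$ lies in a compact rectangle $A\times M$ with $T(A)\subset M$. So the extension property implies compact reducibility, by (a) and Proposition 4.

Conversely, let $T$ be compactly reducible and let $M_0\ni0$ be a generating compact convex subset of $Y$. There is a compact rectangle $L\times M\supset\{0\}\times M_0$ such that $T_{LM}$ is regular near $(0,0)$. Then $T_{LM_0}$ is also regular near $(0,0)$, and Theorem 11 applies. □

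**Corollary 13.**

*(a) Every bounded linear surjection from $\ell_p$, $1<p<\infty$, onto a Banach space is compactly reducible.*

*(b) There is a surjection between separable superreflexive spaces that fails condition (iii) of Theorem 11.*

*(c) If $Y$ does not have the Schur property, every surjection $T:\ell_1\to Y$ fails that condition.*

*Proof.* Part (a) follows from Theorem 12 and Zippin's theorem [15] that all subspaces of $\ell_p$ have the extension property. For (b), Kalton [11] constructed a subspace without the extension property in a separable superreflexive space; take the quotient map.

For (c), suppose that $\ker T$ has the extension property, and consider an exact sequence $0\to C(\Omega)\to W\to Y\to0$. Lift $T$ to $\tilde T:\ell_1\to W$, and extend $\tilde T|_{\ker T}$ to an operator $A:\ell_1\to C(\Omega)$. Then $\tilde T-A$ induces a splitting of the sequence. Kalton and Pełczyński [12] proved that if all such sequences split, then $Y$ has the Schur property. □

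The set-valued nature of (a) cannot be avoided. If $\ker T$ is uncomplemented, Proposition 6 shows that $T$ has no single-valued Lipschitz right inverse on any generating compact convex set.

Even when compact reduction is possible, the rate need not be preserved.

**Example 14.** Let $1<p<\infty$ and $p\ne2$. Let $T_0$ be the quotient map of $\ell_p^3$ with kernel $\mathbb R(1,1,1)$, and let $T$ be the $\ell_p$-sum of countably many copies of $T_0$. We claim that
$$1=\operatorname{reg}T<\kappa_e(T)<\infty.$$

Odd functions in $H(\mathbb R)$ are linear. So taking the odd part of each value of a linear section for $T_0$ gives a linear right inverse of $T_0$ with no larger norm. A right inverse of norm one would select the unique shortest vector in each coset. But $(1,-1,0)$ and $(1,0,-1)$ are shortest in their cosets, while their sum is not. Since the spaces are finite-dimensional, $\kappa(T_0)>1$.

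Now let $S$ be a linear section for some $T_E$, and restrict the section (2) to the $n$th summand. The norm of $\Pi^*$ on the dual of that summand tends to zero as $n\to\infty$, so $\kappa(T_0)\le\|S\|$. Thus $\kappa_e(T)\ge\kappa(T_0)>1$. Finiteness follows from [15] and Proposition 4.

## 6. The role of superreflexivity

**Theorem 15.** *There are a bounded linear surjection $T:X\to Y$ of separable Banach spaces, whose kernel has the extension property in $X$, and a compact convex set $Q\subset Y$ with the following property. For no compact $L\subset X$ and no $M\supset Q$ is $T_{LM}$ regular near a point $(x,Tx)$ of its graph with $Tx\in Q$. In particular, $T$ is not compactly reducible.*

*Proof.* **The building blocks.** Let $\mathcal I_n$ be the family of dyadic subintervals of $[0,1)$ of generations $0,\dots,4^n$. Let $D_n\subset L_1[0,1]$ be the span of the functions $v_{n,I}=\mathbf 1_I/|I|$, $I\in\mathcal I_n$, and put $m(u)=\int u$. For $I\ne J$ and $t\in\mathbb R$,
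$$\|v_{n,I}-tv_{n,J}\|\ge\max\{|1-t|,\,1-|1-t|\}\ge1/2.$$

Let $A_n$ be the union of the lines $\mathbb Rv_{n,I}$ with $I$ of even generation. For $u\in D_n$, let $\varphi_n(u)$ be the median of the three numbers $-2d(u,A_n)$, $m(u)$, $2d(u,A_n)$. The function $\varphi_n$ is odd, positively homogeneous and 2-Lipschitz, and $|\varphi_n(u)|\le\|u\|$. Its value at $v_{n,I}$ is $0$ for even generations and $1$ for odd ones. Consequently
$$|\varphi_n(u)-\varphi_n(v_{n,I})m(u)|\le3\,d(u,\mathbb Rv_{n,I}).\tag{7}$$

**The operator.** In the algebraic direct sum $\bigoplus_nD_n$, define finite sets $V_n$ and points $\xi_n\in V_{n-1}$ by
$$V_0=\{0\},\qquad V_n=V_{n-1}\cup\{\xi_n+v_{n,I}:I\in\mathcal I_n\}.$$
Choose the $\xi_n$ so that every point of $V=\bigcup V_n$ equals $\xi_n$ for infinitely many $n$. All coordinates of points of $V$ have norm at most one. By induction,
$$\xi\in V,\ \xi(n)\ne0\quad\Longrightarrow\quad\xi(j)=\xi_n(j)\ \text{ for all }j<n.\tag{8}$$

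Let $Z$ be the completion of $\bigoplus_nD_n^*$ in the norm $\|z\|=\sup_{\xi\in V}|\langle z,\xi\rangle|$. Then $B_{Z^*}$ is the weak\* closed absolutely convex hull of $V$. Each $z^*\in Z^*$ has coordinates $z^*(n)\in D_n$, which depend weak\* continuously on $z^*$. Put
$$\Phi_n(z^*)=\varphi_n(z^*(n)),\qquad m_n(z^*)=m(z^*(n)).$$
Then $\Phi_n\in H(Z)$, $\|\Phi_n\|\le1$, and $m_n\in Z$.

Let $X$ be the closed span of $Z$ and the $\Phi_n$ in $H(Z)$, and let $T:X\to Y=X/Z$ be the quotient map. The subspace $Z$ has the extension property, since $A:Z\to C(\Omega)$ extends by $(\tilde Ax)(\omega)=x(A^*\delta_\omega)$.

The vectors $e_n=2^{-n}T\Phi_n$ have dense span in $Y$. They are linearly independent, because on the subspace $D_n\subset Z^*$ the function $\Phi_n$ is not linear and all other $\Phi_j$ vanish. Let $Q=\{\sum t_ne_n:0\le t_n\le1\}$.

Suppose that the assertion fails for this $Q$. Then $T_{LQ}$ is regular near some point of its graph. By Propositions 5 and 6, there are a constant $D$ and a linear section $S$ with
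$$Se_n=\sigma_n^+-\sigma_n^-,\qquad\sigma_n^\pm\in H(X)\text{ convex},\qquad\|\sigma_n^\pm\|\le D.$$
As in Proposition 4, $Ux=x-STx$ defines a bounded operator $U:X\to H(Z)$ that fixes $Z$. Viewed as a function on $X^*$, $U\Phi_n$ is a linear function minus $2^n(\sigma_n^+-\sigma_n^-)$.

**The function $U\Phi_n$ differs from $\Phi_n$.** For $I$ of generation $4^n$, extend $\xi_n+v_{n,I}$ to some $x_I^*\in B_{X^*}$. For earlier generations put $x_I^*=(x_{I'}^*+x_{I''}^*)/2$, where $I'$ and $I''$ are the halves of $I$. Then $x_I^*$ extends $\xi_n+v_{n,I}$ for every $I\in\mathcal I_n$.

For a function $\phi$ on $X^*$ and $I$ of generation less than $4^n$, write
$$\Delta_I\phi=\tfrac12\big(\phi(x_{I'}^*)+\phi(x_{I''}^*)\big)-\phi(x_I^*).$$
The numbers $\Delta_I\sigma_n^\pm$ are nonnegative, and $\sum_I|I|\,\Delta_I\sigma_n^\pm\le2D$ because the sum telescopes over generations. Hence $\sum_I|I|\,|\Delta_I(U\Phi_n)|\le2^n\cdot4D$, whereas $\sum_I|I|=4^n$.

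If $2^n>8D$, some $I$ therefore satisfies $|\Delta_I(U\Phi_n)|<1/2$. The corresponding second difference of $\varphi_n$ is $\pm1$. So one of the intervals $I,I',I''$, call it $J$, satisfies
$$|(U\Phi_n)(\xi_n+v_{n,J})-\varphi_n(v_{n,J})|>1/4.$$
For all such $n$ put
$$u_n=v_{n,J},\qquad\zeta_n=\xi_n+u_n\in V,\qquad\Psi_n=\Phi_n-\varphi_n(u_n)m_n\in X.$$
Since $Um_n=m_n$ and $m_n(\zeta_n)=1$, we have $|(U\Psi_n)(\zeta_n)|>1/4$.

**The errors accumulate.** We choose $n_1<n_2<\cdots$ such that
$$\xi_{n_{k+1}}=\zeta_{n_k},\qquad|(U\Psi_{n_i})(\zeta_{n_k})|>1/4\quad(i\le k).$$
Suppose that $n_1,\dots,n_k$ have been chosen. Along the infinitely many $n$ with $\xi_n=\zeta_{n_k}$, the points $\zeta_n\in B_{Z^*}$ converge weak\* to $\zeta_{n_k}$. The functions $U\Psi_{n_i}$ are weak\* continuous on the ball, so any sufficiently large such $n$ can serve as $n_{k+1}$.

Fix $k$ and consider the weak\* continuous seminorm
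$$\nu(z^*)=\sum_{i\le k}d\big(z^*(n_i),\mathbb Ru_{n_i}\big).$$
If $\xi\in V$ and $\xi(n_j)\ne0$, then (8) gives $\xi(n_i)=u_{n_i}$ for all $i<j$. So at most one term of $\nu(\xi)$ is nonzero. Thus $\nu\le1$ on $V$, and hence on $B_{Z^*}$.

By (7), $\|\sum_{i\le k}\pm\Psi_{n_i}\|\le3$ for every choice of signs. Apply $U$, evaluate at $\zeta_{n_k}$, and choose the signs to make all terms positive. This gives $k/4<3\|U\|$ for every $k$, a contradiction. □

## 7. A remark concerning subregularity

The rate $\operatorname{subreg}F(\bar x|\bar y)$ is defined like the rate of regularity, but with $y=\bar y$ fixed. For separable reduction the two properties are treated alike in [6]. For compact reduction they behave differently: subregularity at a given point meets no obstruction.

**Proposition 16.** *Let $F:X\rightrightarrows Y$ be a mapping with closed graph between metric spaces, and let $(\bar x,\bar y)\in\operatorname{Graph}F$. Every compact subset of $X\times Y$ lies in a compact rectangle $L\times M\ni(\bar x,\bar y)$ with $\operatorname{subreg}F_{LM}(\bar x|\bar y)=\operatorname{subreg}F(\bar x|\bar y)$.*

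*Proof.* Put $N=F^{-1}(\bar y)$. If the rate of $F$ is positive or infinite, choose $(x_k,y_k)\in\operatorname{Graph}F$ with $x_k\notin N$ and $x_k\to\bar x$ such that $d(x_k,N)/d(y_k,\bar y)$ tends to the rate. Then $y_k\to\bar y$. Take a compact rectangle $A\times M$ containing the given set, the point $(\bar x,\bar y)$, and this sequence if one was chosen.

The sets $A_n=\{x\in A:1/(n+1)\le d(x,N)\le1/n\}$ are compact or empty. Choose finite, possibly empty, sets $N_n\subset N$ lying within distance $2/n$ of $A$ such that $d(x,N_n)<(1+1/n)\,d(x,N)$ on $A_n$. Then $L=A\cup\bigcup_nN_n$ is compact, and
$$d(x,N\cap L)\le(1+o(1))\,d(x,N)\qquad\text{as }x\to\bar x\text{ in }L.$$
Since $d(\bar y,F(x)\cap M)\ge d(\bar y,F(x))$, the rate of $F_{LM}$ is at most that of $F$. The sequence $(x_k,y_k)$ gives the opposite inequality. □
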